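# Fluctuations of the Viscosity Subgradient Extragradient Algorithm: Typical and Exceptional Shifts of the Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract:** The viscosity subgradient extragradient algorithm converges strongly on solvable monotone Lipschitz variational inequalities, but at no uniform rate. We measure its convergence by the number of $\varepsilon$-fluctuations of the iterates. Let $f$ be a $\rho$-contraction of $\mathbb R^m$, or a $\rho$-contraction of a Hilbert space that differs from a $\rho$-contractive gradient by a map into an $m$-dimensional subspace. Let the viscosity weights be $a/(n+b)$ with $a(1-\rho)>1/2$. We prove that, for almost every vector $c$ of that subspace, the algorithm run with $f+c$ has $O(\varepsilon^{-2})$ fluctuations. The exponent $2$ cannot be lowered. For $2\le q\le m+2$, the shifts for which the bound $O(\varepsilon^{-q})$ fails have Hausdorff dimension at most $m+2-q$. For a $C^1$ contraction of $\mathbb R^m$, exceptional shifts occur on some problem exactly when $m\ge3$ and $f$ is not a gradient. For suitable linear contractions, their exponent is at least of order $m^{1/3}/\log m$.

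**Keywords:** variational inequalities; subgradient extragradient method; viscosity method; strong convergence; fluctuations; maximal function

## 1. Introduction

Let $\mathbb H$ be a real Hilbert space, let $\mathcal C\subset\mathbb H$ be nonempty, closed and convex, and let $F:\mathbb H\to\mathbb H$. We study the problem

$$\text{find } u^*\in\mathcal C \text{ with } \langle F(u^*),y-u^*\rangle\ge0\quad\text{for all } y\in\mathcal C. \tag{1}$$

Its solution set is denoted by $S$. A map $f:\mathbb H\to\mathbb H$ is used to select one solution. Our conditions are as follows.

- **(b1)** $S\ne\emptyset$.
- **(b2)** $F$ is monotone on $\mathcal C$.
- **(b3)** $F$ is $L$-Lipschitz on $\mathbb H$.
- **(b4)** $f$ is a $\rho$-contraction, $0\le\rho<1$, and $f=\nabla g+h$. Here $\nabla g$ is a $\rho$-contraction, and $h$ takes its values in a subspace $V$ of finite dimension $m$.

Every contraction of $\mathbb R^m$ satisfies (b4), with $g=0$ and $V=\mathbb R^m$.

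Problem (1), which goes back to Stampacchia [1], includes convex minimization, saddle point and complementarity problems. The extragradient method of Korpelevich [2] solves it with two projections onto $\mathcal C$ per step. Censor et al. [3] replaced the second one by a projection onto a half-space $\mathbb H_n\supset\mathcal C$:

$$v_n=P_{\mathcal C}[u_n-\zeta F(u_n)],\qquad u_{n+1}=P_{\mathbb H_n}[u_n-\zeta F(v_n)].$$

Kraikaew and Saejung [4] obtained strong convergence by adding a Halpern step, and Yang et al. [5] removed the need to know $L$. Wairojjana et al. [6] combined this stepsize rule with the viscosity method of Moudafi [7]. Their iterates converge strongly to the fixed point of $P_S\circ f$.

These theorems do not say how the iterates settle, or how the choice of $f$ affects this. There is no uniform rate, as $F(u)=\vartheta u$ on $\mathbb R$ with small $\vartheta>0$ already shows. A standard substitute is the **number of $\varepsilon$-fluctuations** $N_\varepsilon$. It is the supremum of all $k$ for which there are indices

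$$i_1<j_1\le i_2<j_2\le\dots\le i_k<j_k\quad\text{with}\quad\|u_{j_l}-u_{i_l}\|\ge\varepsilon\ \text{ for every } l.$$

Strong convergence means that $N_\varepsilon<\infty$ for all $\varepsilon>0$. However a run is divided into consecutive finite windows, at most $N_\varepsilon$ of them have diameter $\varepsilon$ or more. Without viscosity, $N_\varepsilon$ has no uniform bound even in the plane. For $F(u)=\mathrm i\vartheta u$ on $\mathbb C$ and $\zeta=1$, the extragradient iterates make on the order of $1/\vartheta$ turns before their modulus is halved.

Jones et al. [8] proved $N_\varepsilon=O(\varepsilon^{-2})$ for ergodic averages of linear nonexpansive maps of a Hilbert space, which are Halpern iterates. Avigad and Rute [9] gave versions in uniformly convex spaces. For nonlinear iterations, the published results known to us are rates of metastability, which are weaker than fluctuation bounds [9]. They are due to Kohlenbach [10] for Halpern's iteration and to Kohlenbach and Pinto [11] for viscosity iterations. The latter rest on Suzuki's reduction to a constant anchor [12]. A related question for nested Galerkin solutions is treated in [13,14], where $N$ squared increments are bounded with a loss $N^{1-\delta}$.

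The difficulty is that $I-f$ usually has no potential, so no scalar quantity pays for each fluctuation. We show that this obstruction is real, and that it disappears after almost every shift $f\mapsto f+c$ with $c\in V$. Under (b1)–(b4), with weights $\beta_n=a/(n+b)$ and $a(1-\rho)>1/2$, we prove the following.

1. For almost every $c$, $N_\varepsilon=O(\varepsilon^{-2})$. The constant obeys a tail bound that is uniform over problems (Theorem 1). The exponent is optimal (Example 1).
2. For $2\le q\le m+2$, the bound $O(\varepsilon^{-q})$ fails only on a set of zero $(m+2-q)$-dimensional Hausdorff measure. The bound $O(\varepsilon^{-m-2})$ never fails (Theorem 1).
3. A $C^1$ contraction of $\mathbb R^m$ gives $O(\varepsilon^{-2})$ for all problems and all shifts if and only if $m\le2$ or it is a gradient (Theorem 2).
4. For large $m$ and suitable linear contractions of $\mathbb R^m$, exceptional shifts can have an exponent of order at least $m^{1/3}/\log m$ (Example 3).

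The main step is to construct a finite measure on the space of shifts whose Hardy–Littlewood maximal function controls the fluctuations at all scales. Our constants grow exponentially in $m$, and we do not close the gap between $m^{1/3}/\log m$ and $m+2$.

Section 2 lists the known facts that we use. Section 3 states the algorithm and proves the main theorem. Section 4 contains the examples and the characterization in item 3.

## 2. Background

For a nonempty closed convex set $Q$, the projection $P_Q$ is nonexpansive. A point $x\in Q$ equals $P_Q(y)$ exactly when $\langle x-y,x'-x\rangle\ge0$ for all $x'\in Q$. If $f$ is a $\rho$-contraction, then $I-f$ is $(1-\rho)$-strongly monotone and $2$-Lipschitz.

**Lemma 1** ([15,16])**.** *Assume (b2) and (b3), and let $\zeta_0>0$. Let $N_{\mathcal C}$ be the normal cone. Then $T=(I+\zeta_0(F+N_{\mathcal C}))^{-1}$ is a nonexpansive map from $\mathbb H$ into $\mathcal C$ with fixed point set $S$.*

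**Lemma 2** ([7,17])**.** *Let $T$ be nonexpansive with fixed point set $S\neq\emptyset$, and let $f$ be a contraction. As $s\to\infty$, the fixed point of $(f+sT)/(1+s)$ converges strongly to the fixed point of $P_S\circ f$.*

We write $U(c,r)$ for an open ball of $V$, $|\cdot|$ for volume in $V$, and $\mathcal H^\alpha$ for Hausdorff measure. If $m=0$, the single point of $V$ has volume one.

**Lemma 3** ([18], Chapters 2 and 6)**.** *Let $\nu$ be a finite Borel measure on $V$, and put $\nu^*(c)=\sup_{r>0}\nu(U(c,r))/|U(c,r)|$.*

*(i) $|\{\nu^*>t\}|\le3^m\nu(V)/t$ for all $t>0$.*

*(ii) For $\alpha>0$, $\sup_{r>0}r^{-\alpha}\nu(U(c,r))$ is finite for $\mathcal H^\alpha$-almost every $c$.*

**Lemma 4** ([19])**.** *Given $N\ge2$ vectors of norm at most one and $0<\eta<1$, there are $N$ vectors in dimension $O(\eta^{-2}\log N)$ whose Gram matrix differs from the original one by at most $\eta$ in every entry.*

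## 3. Algorithm and Corresponding Fluctuation Theorem

The following is the method of [6], run with the contraction $f_c=f+c$. We omit its stopping test, which can only shorten the sequence.

---

**Algorithm 1** (Viscosity subgradient extragradient method with shift $c$)

**Step 0.** Choose $u_0\in\mathcal C$, $c\in V$, $\mu\in(0,1)$, $\zeta_0>0$ and $0<a<b$. Put $t_n=n+b$ and $\beta_n=a/t_n$.

**Step 1.** Compute $v_n=P_{\mathcal C}[u_n-\zeta_nF(u_n)]$.

**Step 2.** Compute $z_n=P_{\mathbb H_n}[u_n-\zeta_nF(v_n)]$, where
$$\mathbb H_n=\{z:\langle u_n-\zeta_nF(u_n)-v_n,z-v_n\rangle\le0\}.$$

**Step 3.** Put $u_{n+1}=\beta_nf_c(u_n)+(1-\beta_n)z_n$.

**Step 4.** Put
$$\zeta_{n+1}=\min\Big\{\zeta_n,\ \frac{\mu\|u_n-v_n\|^2+\mu\|z_n-v_n\|^2}{2\langle F(u_n)-F(v_n),z_n-v_n\rangle}\Big\}$$
if the denominator is positive, and $\zeta_{n+1}=\zeta_n$ otherwise. Increase $n$ and go to Step 1.

---

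**Remark 1.** By Lemma 6 of [6], $\zeta_n$ is nonincreasing and $\zeta_n\ge\min\{\zeta_0,\mu/L\}$. By Theorem 1 of [6] and its proof, $u_n$ converges strongly to the fixed point $u_c^*$ of $P_S\circ f_c$. This point solves (1) exactly for every $c$, and the shift moves it by at most $\|c\|/(1-\rho)$.

Put $\kappa=a(1-\rho)$. Fix $q\ge2$ with $q\kappa>1$, and fix numbers $\theta,\sigma$, depending only on $q$ and $\kappa$, with

$$1/q<\theta<\sigma<\min\{\kappa,1\}.$$

In this section, $K$ denotes positive constants depending only on $a,b,\rho,\mu,\zeta_0L$ and $q$. Fix $\bar u\in S$ and $R>0$, consider shifts with $\|c\|\le R$, and put

$$D=\|u_0-\bar u\|+\frac{\|f(\bar u)-\bar u\|+R}{1-\rho}. \tag{2}$$

With $T$ from Lemma 1, define

$$G=I-T,\qquad B=I-f_c,\qquad\lambda_n=\zeta_n/\zeta_0,\qquad r_n=\|u_n-v_n\|+\|z_n-v_n\|.$$

The operator $G$ is monotone and does not depend on $c$. The closed ball $\mathbb B$ with centre $\bar u$ and radius $D$ is invariant under $T$ and $f_c$. In particular, $\|Bx\|\le2D$ on $\mathbb B$.

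**Lemma 5.** *There are numbers $\pi_n\ge1$ with $\prod_n\pi_n\le K$ such that, for all $n$ and all $y\in\mathbb H$,*

$$\|z_n-(y-\lambda_nGy)\|^2+r_n^2/K\le\pi_n\|u_n-y\|^2+K\|Gy\|^2. \tag{3}$$

*Moreover, $\|u_n-\bar u\|\le KD$.*

**Proof.** Put $x=Ty\in\mathcal C\subset\mathbb H_n$ and $\varrho_n=1-\mu\zeta_n/\zeta_{n+1}$. The projection inequality for $z_n$ gives

$$\begin{aligned}\|z_n-x\|^2\le{}&\|u_n-x\|^2-\|u_n-v_n\|^2-\|z_n-v_n\|^2\\&+2\langle u_n-\zeta_nF(v_n)-v_n,z_n-v_n\rangle-2\zeta_n\langle F(v_n),v_n-x\rangle.\end{aligned}$$

Since $z_n\in\mathbb H_n$, the first inner product is at most $\zeta_n\langle F(u_n)-F(v_n),z_n-v_n\rangle$, which is bounded by Step 4. Since $Gy\in\zeta_0(F+N_{\mathcal C})x$, monotonicity gives $\zeta_n\langle F(v_n),v_n-x\rangle\ge\lambda_n\langle Gy,v_n-x\rangle$. Substituting $y=x+Gy$ and expanding, we obtain

$$\begin{aligned}\|z_n-(y-\lambda_nGy)\|^2\le{}&\|u_n-y\|^2-\varrho_n\big(\|u_n-v_n\|^2+\|z_n-v_n\|^2\big)\\&+2\langle Gy,u_n-v_n+(1-\lambda_n)(v_n-z_n)\rangle.\end{aligned}$$

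If $\varrho_n\ge(1-\mu)/2$, Young's inequality yields (3) with $\pi_n=1$.

Otherwise $\zeta_n/\zeta_{n+1}>(1+\mu)/(2\mu)$. By Remark 1, this happens at most $K$ times. We have $x=P_{\mathcal C}[x+\lambda_nGy-\zeta_nF(x)]$ and $v_n=P_{\mathbb H_n}[u_n-\zeta_nF(u_n)]$, so

$$\|v_n-x\|\le(1+\zeta_0L)\|u_n-x\|+\|Gy\|,\qquad\|z_n-v_n\|\le\zeta_0L\|u_n-v_n\|.$$

Thus $r_n\le K(\|u_n-y\|+\|Gy\|)$, and (3) holds with $\pi_n=K$.

Finally, $y=\bar u$ gives $\|u_{n+1}-\bar u\|\le\sqrt{\pi_n}\max\{D,\|u_n-\bar u\|\}$. This proves the last assertion. □

For $s>0$, let $x(s)\in\mathbb B$ be the fixed point of $(f_c+sT)/(1+s)$, so that

$$Bx(s)+sGx(s)=0.$$

We call $x(\cdot)$ the viscosity path. For $s<t$, monotonicity of $G$ gives $\langle\frac tsBx(s)-Bx(t),x(t)-x(s)\rangle\ge0$. Hence

$$(1-\rho)\|x(t)-x(s)\|^2\le(t/s-1)\,\langle Bx(s),x(t)-x(s)\rangle. \tag{4}$$

Both terms of

$$\omega(s,t)=\|x(t)-x(s)\|^2+\langle Bx(s),x(t)-x(s)\rangle$$

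are therefore nonnegative, and $\omega\le8D^2$. For integers $j\le k$, put

$$\Omega(j,k)=\sup\{\omega(s,t):2^j\le s\le t\le2^k\}.$$

Let $M_\varepsilon$ be the supremum of the number of non-overlapping integer intervals $[j,k]\subset[0,\infty)$ with $\Omega(j,k)\ge\varepsilon^2$. The next two lemmas reduce the estimation of $N_\varepsilon$ to that of $M_\varepsilon$. We compare the algorithm with exact proximal sequences, in the spirit of Yoon and Ryu [20], and separate long and short fluctuations as in [8].

Put $\ell_n=(1-\beta_n)\lambda_n$. Then $\ell_*\le\ell_n\le1$ for a constant $\ell_*>0$, and $\sum_n|\ell_{n+1}-\ell_n|\le2$. The map

$$T_n=\beta_nf_c+(1-\beta_n)(I-\lambda_nG)=I-\beta_nB-\ell_nG$$

preserves $\mathbb B$. Its fixed point is $x(s_n)$, where $s_n=\ell_nt_n/a$. It is a contraction with constant

$$\chi_n=1-\kappa/t_n\le(t_n/t_{n+1})^\kappa. \tag{5}$$

For $j\ge0$, define a sequence $w^j$ by

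$$w^j_{2^j}=x(s_{2^j}),\qquad w^j_{n+1}=T_nw^j_n\quad(n\ge2^j).$$

Let $I_k=\{2^k,\dots,2^{k+1}\}$ and $\operatorname{len}_k(w)=\sum_{2^k\le n<2^{k+1}}\|w_{n+1}-w_n\|$. Choose a constant integer $k_0\ge1$ such that $[\ell_*t_n/a,2t_n/a]\subset[2^{k-k_0},2^{k+k_0}]$ whenever $n\in I_k$. For $0\le j\le k$, put

$$\tau_{jk}=\sum_{2^j\le n<2^{k+1}}|\ell_{n+1}-\ell_n|,\qquad\Lambda_{jk}^2=\Omega(j-k_0,k+k_0)+D^2(\tau_{jk}+2^{-j}).$$

The number $\Lambda_{jk}$ does not decrease when $[j,k]$ is enlarged, and it is at most $4D$.

**Lemma 6.** *Let $0\le j\le k$.*

*(i) If $2^j\le n\le2^{k+1}$ and $2^{j-k_0}\le s\le2^{k+k_0}$, then $\|w_n^j-x(s)\|\le K\Lambda_{jk}$. If $j<k$ and $n\in I_k$, then*

$$\|w_n^j-w_n^{j+1}\|\le K2^{-\kappa(k-j)}\Lambda_{jj}. \tag{6}$$

*(ii) $\|Gw_n^j\|\le KD\,2^{(\sigma-1)j}t_n^{-\sigma}$ for $n\ge2^j$.*

*(iii) $\operatorname{len}_k(w^j)\le K2^{(1-\sigma)(k-j)}\Lambda_{jk}$.*

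**Proof.** Write $n_0=2^j$ and $w_n=w_n^j$.

(i) For $n\in I_j$, let $x_n=x(\ell_{n_0}t_n/a)$, and let $\mathcal L$ be the length of this finite sequence. By the Cauchy–Schwarz inequality and (4),

$$(1-\rho)\mathcal L^2\le\sum_{n_0\le n<2n_0}\langle Bx_n,x_{n+1}-x_n\rangle\le\langle Bx_{n_0},x_{2n_0}-x_{n_0}\rangle+2\Lambda_{jj}\mathcal L.$$

The last inner product is at most $\Lambda_{jj}^2$, so $\mathcal L\le K\Lambda_{jj}$. Since $T_nx_n-x_n=-\beta_n(1-\ell_n/\ell_{n_0})Bx_n$, we have

$$\|w_{n+1}-x_{n+1}\|\le\|w_n-x_n\|+KD\tau_{jj}/n_0+\|x_{n+1}-x_n\|.$$

Summing, and using $\|x_n-x(s_n)\|\le\Lambda_{jj}$, we get $\|w_n^j-x(s_n)\|\le K\Lambda_{jj}$ on $I_j$. Apply this at $n=2^{j+1}$ and use (5) to obtain (6). If $n\in I_l$ with $j\le l\le k$, pass from $w_n^j$ to $w_n^l$ by (6), and then to $x(s_n)$ and $x(s)$. This proves (i).

(ii) Let $n<2^{k+1}$, where $k\ge j$ is arbitrary. Put $\gamma_n=1/s_n$ and

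$$d_n=(w_{n+1}-w_n)/\ell_n=-Gw_n-\gamma_nBw_n,\qquad X_n=t_n^\sigma\|d_n\|.$$

Then $d_{n_0}=0$. Applying the contraction $T_{n-1}$ to $w_n$ and $w_{n-1}$ gives

$$\|d_n-(\gamma_{n-1}-\gamma_n)Bw_n\|\le\chi_{n-1}\|d_{n-1}\|\qquad(n>n_0). \tag{7}$$

Put $\alpha=a/\ell_{n_0}^2$, and write $\gamma_{n-1}-\gamma_n=\alpha\ell_nt_n^{-2}+\iota_n$. Then

$$|\iota_n|\le K\Big(\frac{|\ell_n-\ell_{n-1}|}{n}+\frac{\tau_{jk}+1/n_0}{n^2}\Big),\qquad\sum_{n_0<n<2^{k+1}}t_n^\sigma|\iota_n|\le K\Big(\tau_{jk}+\frac1{n_0}\Big)n_0^{\sigma-1}. \tag{8}$$

By (5) and (7), $X_n\le X_{n-1}+2Dt_n^\sigma|\gamma_{n-1}-\gamma_n|$. Therefore

$$X_n\le KDn_0^{\sigma-1}. \tag{9}$$

Now (ii) follows from $\|Gw_n\|\le\|d_n\|+2D\gamma_n$.

(iii) We need to replace $D$ in (9), on average, by $\Lambda_{jk}$. Put

$$\bar s=2t_{2^{k+1}}/a,\qquad\bar x=x(\bar s),\qquad p_n=\langle B\bar x,w_n-\bar x\rangle.$$

By (i), $\|w_n-\bar x\|\le K\Lambda_{jk}$ for $n\le 2^{k+1}$. We have $T_n\bar x=\bar x-\psi_nB\bar x$, where $\psi_n=\beta_n-\ell_n/\bar s$. The numbers $t_n\psi_n$ lie in $[a/2,a]$ and have total variation at most $K$. Since $T_n$ is nonexpansive,

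$$2\psi_np_{n+1}\le\|w_n-\bar x\|^2-\|w_{n+1}-\bar x\|^2.$$

Let $\phi_n\ge0$ be weights on an integer interval in $[n_0,2^{k+1})$. Multiplying by $\phi_n/(2\psi_n)$ and summing by parts gives

$$\sum_n\phi_np_{n+1}\le K\Lambda_{jk}^2\,\|(t_n\phi_n)\|_{BV}, \tag{10}$$

where $\|\cdot\|_{BV}$ is the supremum plus the total variation.

Square (7) and multiply by $t_n^{2\sigma}$. By (5), there is a constant $\delta\in(0,1/2]$ such that

$$X_n^2\le\Big(1-\frac\delta{t_{n-1}}\Big)X_{n-1}^2+2\alpha t_n^{2\sigma-2}(p_{n+1}-p_n)+K\Lambda_{jk}t_n^{\sigma-2}X_n+4Dt_n^\sigma|\iota_n|X_n.$$

The third term is at most $\delta X_n^2/t_n+K\Lambda_{jk}^2t_n^{2\sigma-3}$. The quantities $(1-\delta/t_n)X_n^2$ now telescope. Using (8) and (9) for the fourth term, we get

$$\tfrac12X_n^2\le2\alpha\sum_{i=n_0+1}^nt_i^{2\sigma-2}(p_{i+1}-p_i)+K\Lambda_{jk}^2n_0^{2\sigma-2}.$$

Sum by parts. The initial term is controlled by

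$$-p_{n_0+1}=-p_{n_0}\le2\omega(s_{n_0},\bar s)\le2\Lambda_{jk}^2.$$

For the interior terms, use (10) with $\phi_i=t_i^{2\sigma-2}-t_{i+1}^{2\sigma-2}$, for which $\|(t_i\phi_i)\|_{BV}\le Kn_0^{2\sigma-2}$. It follows that

$$X_n^2\le4\alpha t_n^{2\sigma-2}p_{n+1}+K\Lambda_{jk}^2n_0^{2\sigma-2}\qquad(n_0<n<2^{k+1}).$$

Recall that $X_{n_0}=0$. A second use of (10), with $\phi_n=t_n^{2\sigma-2}$, gives

$$\sum_{2^k\le n<2^{k+1}}X_n^2\le K2^k\Lambda_{jk}^2n_0^{2\sigma-2}.$$

The Cauchy–Schwarz inequality yields (iii). □

**Lemma 7.** *Suppose that $\Lambda\ge D$ and $M_\varepsilon\le(\Lambda/\varepsilon)^q$ for all $\varepsilon>0$. Then $N_\varepsilon\le K(\Lambda/\varepsilon)^q$ for all $\varepsilon>0$.*

**Proof.** Put $\eta=(\sigma-\theta)/2$ and $A_k=\max_{0\le j\le k}2^{-\eta(k-j)}\Lambda_{jk}$.

**Claim 1:** $\#\{k:A_k\ge\varepsilon\}\le K(\Lambda/\varepsilon)^q$.

We may assume that $\varepsilon\le4D$. Fix $i\ge0$. The intervals $[k-i-k_0,k+k_0]$, $k\ge i$, split into $i+2k_0$ non-overlapping families, and at most $k_0$ of the intervals leave $[0,\infty)$. Also, $\sum_{k\ge i}(\tau_{k-i,k}+2^{i-k})\le2i+4$. Hence

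$$\#\{k\ge i:\Lambda_{k-i,k}\ge t\}\le K(i+1)(\Lambda/t)^q$$

for $t\le4D$, and the left side vanishes for larger $t$. Take $t=2^{\eta i}\varepsilon$ and sum over $i$.

**Claim 2:** For all integers $k,i\ge0$, there is a sequence $w$ on $I_k$ with

$$\max_{n\in I_k}\|u_n-w_n\|\le KA_k2^{-\theta i},\qquad\operatorname{len}_k(w)\le KA_k2^{(1-\theta)i}. \tag{11}$$

Moreover, $\|u_n-x(2^k)\|\le K_1A_k$ on $I_k$ for a constant $K_1$.

Let $j=\lfloor k/2\rfloor$ and $e_n=\|u_n-w_n^j\|$. Step 3, the Cauchy–Schwarz inequality and (3) give

$$\begin{aligned}e_{n+1}^2&\le\chi_n\big(\beta_n\rho e_n^2+(1-\beta_n)\|z_n-(I-\lambda_nG)w_n^j\|^2\big)\\&\le\pi_n\chi_n^2e_n^2+K\|Gw_n^j\|^2-r_n^2/K.\end{aligned}$$

Multiply by $t_{n+1}^{2\sigma}/\prod_{l\le n}\pi_l$ and sum from $n=2^j$. By (5), Lemma 6(ii) and $e_{2^j}\le KD$,

$$\max_{n\in I_k}e_n^2+\sum_{2^k\le n<2^{k+1}}r_n^2\le KD^22^{-2\sigma k}\big(2^{2\sigma j}+2^k2^{(2\sigma-2)j}\big)\le KD^22^{-\sigma k}.$$

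Since $\|u_{n+1}-u_n\|\le r_n+KD/t_n$, we also have $\operatorname{len}_k(u)\le KD2^{(1-\sigma)k/2}$. Furthermore, $\Lambda_{0k}\ge D$ implies $D2^{-\sigma k/2}\le A_k2^{-\theta k/2}$.

If $i>k/2$, take $w=u$. If $i\le k/2$, take $w=w^{k-i}$. Its length satisfies (11) by Lemma 6(iii). By (6), for $n\in I_k$,

$$\|u_n-w_n^{k-i}\|\le e_n+K\sum_{l=j}^{k-i-1}2^{-(\kappa-\eta)(k-l)}A_k\le KA_k2^{-\theta i}.$$

The last assertion follows from the case $i=0$ and Lemma 6(i).

**Claim 3:** $N_\varepsilon\le K(\Lambda/\varepsilon)^q$.

By Lemma 5 we may assume that $\varepsilon\le KD$, so we may discard a fluctuation starting at index $0$. Assign each index $n\ge1$ to the block $\lfloor\log_2n\rfloor$. Call the block $k$ *large* if $A_k\ge\varepsilon/(4K_1)$.

Consider a fluctuation whose ends lie in blocks $k<k'$. Either one of these blocks is large, or $\|x(2^{k'})-x(2^k)\|\ge\varepsilon/2$. Each block contains an end of at most two such fluctuations. By Claim 1 and the hypothesis, their number is at most $K(\Lambda/\varepsilon)^q$.

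A block that contains both ends of a fluctuation is large. For such a block, choose the least $i$ for which the error bound in (11) is at most $\varepsilon/4$. Each fluctuation in the block uses at least $\varepsilon/2$ of the length of $w$. Their number is therefore at most $K2^i\le K(A_k/\varepsilon)^{1/\theta}$. Group the large blocks by the dyadic size of $4K_1A_k/\varepsilon$. By Claim 1, the total is at most

$$K\sum_{l\ge0}2^{l/\theta}\Big(\frac{\Lambda}{2^l\varepsilon}\Big)^q\le K(\Lambda/\varepsilon)^q,$$

because $1/\theta<q$. □

**Theorem 1.** *Assume (b1)–(b4). Let $N_\varepsilon(c)$ be the number of $\varepsilon$-fluctuations of Algorithm 1, and let $\kappa=a(1-\rho)$.*

*(i) Suppose that $\kappa>1/2$. There is a constant $K=K(a,b,\rho,\mu,\zeta_0L)$ with the following property. For all $R,\lambda>0$, and with $D$ as in (2),*

$$N_\varepsilon(c)\le\lambda\,(D/\varepsilon)^2\qquad\text{for all }\varepsilon>0$$

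*holds on the ball $\{c\in V:\|c\|\le R\}$ outside a subset of relative volume at most $K(KD/R)^m/\lambda$. In particular, $N_\varepsilon(c)=O(\varepsilon^{-2})$ for almost every $c\in V$.*

*(ii) Let $q\ge2$ and $q\kappa>1$. If $q<m+2$, then $N_\varepsilon(c)=O(\varepsilon^{-q})$ for $\mathcal H^{m+2-q}$-almost every $c\in V$. If $q\ge m+2$, this holds for every $c\in V$.*

**Proof.** We freeze the part of $f_c$ that is not a gradient. Let $\Psi=\frac12\|\cdot\|^2-g$, which is $(1-\rho)$-strongly convex. For $y\in V$, let $\hat x_s(y)$ be the viscosity path of the contraction $\nabla g+y$:

$$\nabla\Psi(\hat x_s(y))-y+sG\hat x_s(y)=0.$$

The map $\hat x_s$ is $(1-\rho)^{-1}$-Lipschitz and does not depend on $c$. The actual path satisfies

$$x(s)=\hat x_s(y(s)),\qquad\text{where } y(s)=h(x(s))+c\in V. \tag{12}$$

Put $\Phi_s(y)=\Psi(\hat x_s(y))-\langle y,\hat x_s(y)\rangle$. For $s<t$, strong convexity gives

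$$\Phi_t(y)-\Phi_s(y)\ge\langle\nabla\Psi(\hat x_s)-y,\hat x_t-\hat x_s\rangle+\tfrac{1-\rho}2\|\hat x_t-\hat x_s\|^2. \tag{13}$$

The inner product is nonnegative, by (4) applied to $\nabla g+y$. Thus $\Phi_s(y)$ is nondecreasing in $s$.

**Claim 1:** There is a constant $K_2\ge5$ such that, for all integers $j<k$ and all $y\in V$,

$$\Omega(j,k)\le K_2\Delta^2,\qquad\text{where }\Delta^2=\Phi_{2^{k+1}}(y)-\Phi_{2^{j-1}}(y)+\|y-y(2^j)\|^2.$$

Let $2^{j-1}\le s\le2^{k+1}$. By (12) and (13), $\|\hat x_s(y)-x(2^j)\|\le K\Delta$. Since $h$ is $2$-Lipschitz,

$$\|(B+sG)\hat x_s(y)\|=\|y-h(\hat x_s(y))-c\|\le K\Delta.$$

Strong monotonicity of $B+sG$ gives $\|x(s)-\hat x_s(y)\|\le K\Delta$.

Put $x_-=\hat x_{2^{j-1}}(y)$, $x_+=\hat x_{2^{k+1}}(y)$ and $e=\nabla\Psi(x_-)-y$. We have shown that all the points $x(s)$ and $\hat x_s(y)$ in this range lie within $K\Delta$ of each other. Consequently, all the vectors $Bx(s)$ and $\nabla\Psi(\hat x_s(y))-y$ lie within $K\Delta$ of $e$.

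Now let $2^j\le s\le t\le2^k$. The ratios $2^{k+1}/t$ and $s/2^{j-1}$ are at least two, so

$$Gx_+-Gx(t)=(t^{-1}-2^{-k-1})(e+e'),\qquad Gx(s)-Gx_-=(2^{1-j}-s^{-1})(e+e''),$$

with $\|e'\|,\|e''\|\le K\Delta$. Monotonicity of $G$ implies

$$\langle e,x_+-x(t)\rangle\ge-K\Delta^2,\qquad\langle e,x(s)-x_-\rangle\ge-K\Delta^2.$$

By (13), $\langle e,x_+-x_-\rangle\le\Delta^2$. Hence $\langle e,x(t)-x(s)\rangle\le K\Delta^2$. Replacing $e$ by $Bx(s)$ costs at most $K\Delta^2$, and the claim follows.

**Claim 2:** There are a constant $K_3$ and a Borel measure $\nu$ on $V$, independent of $c$, such that $\nu(V)\le KD^2|U(0,4D)|$ and

$$\varepsilon^2M_\varepsilon(c)\le K^{m+1}\,\frac{\nu(U(c,K_3\varepsilon))}{|U(c,K_3\varepsilon)|}\qquad(\|c\|\le R,\ \varepsilon>0). \tag{14}$$

Let $Y=U(h(\bar u),4D)$. For $l\ge0$, define

$$E_l(y)=\Phi_{2^{l+2}}(y)-\Phi_{2^{l-1}}(y)\ge0,\qquad\Theta_l(y)=y-h(\hat x_{2^l}(y)).$$

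The maps $\Theta_l:V\to V$ are $K$-Lipschitz. By (12), $\Theta_l(y(2^l))=c$. For a Borel set $Z\subset V$, put

$$\nu(Z)=\sum_{l\ge0}\int_{Y\cap\Theta_l^{-1}(Z)}E_l(y)\,dy.$$

For $y\in Y$, we have $\|\nabla\Psi(\bar u)-y\|\le5D$, and hence $\|\hat x_s(y)-\bar u\|\le5D/(1-\rho)$. So $\Phi_s(y)$ increases by at most $KD^2$ in total. Thus $\sum_lE_l(y)\le KD^2$, which gives the bound on $\nu(V)$.

To prove (14), we may assume that $\varepsilon\le3D$. Put $\delta=(2K_2)^{-1/2}<1/3$. Take any family of non-overlapping intervals $[j,k]$ with $\Omega(j,k)\ge\varepsilon^2$. Decrease each $k$ until it is minimal with this property. Then

$$\|y(2^l)-y(2^j)\|\le2\varepsilon\qquad(j\le l<k).$$

The ball $U(y(2^j),\delta\varepsilon)$ lies in $Y$, because $\|y(2^j)-h(\bar u)\|\le3D$. For each $y$ in this ball, Claim 1 gives

$$\sum_{l=j}^{k-1}E_l(y)\ge\Phi_{2^{k+1}}(y)-\Phi_{2^{j-1}}(y)\ge\delta^2\varepsilon^2.$$

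For the same $y$ and for $j\le l<k$, we have

$$\|\Theta_l(y)-c\|\le K\|y-y(2^l)\|<K_3\varepsilon.$$

Each interval therefore contributes at least $\delta^2\varepsilon^2|U(0,\delta\varepsilon)|$ to $\nu(U(c,K_3\varepsilon))$. Different intervals use different indices $l$, so the contributions add. This proves (14).

**Claim 3:** Assertions (i) and (ii) hold.

For (i), apply (14) and Lemma 7 with $q=2$. They give

$$\sup_{\varepsilon>0}\varepsilon^2N_\varepsilon(c)\le K_4\big(D^2+K^{m+1}\nu^*(c)\big).$$

If $\lambda\ge2K_4$, the volume estimate follows from Lemma 3(i) and the bound on $\nu(V)$. For smaller $\lambda$ it is trivial after enlarging $K$, since $D\ge R$. Letting first $\lambda$ and then $R$ tend to infinity gives the almost everywhere statement.

For (ii), suppose first that $\alpha=m+2-q>0$. By Lemma 3(ii) and (14), $\sup_\varepsilon\varepsilon^qM_\varepsilon(c)<\infty$ for $\mathcal H^\alpha$-almost every $c$ with $\|c\|\le R$. If $q\ge m+2$, the same holds for every such $c$, because $\nu$ is finite and $M_\varepsilon=0$ for $\varepsilon>3D$. Apply Lemma 7 and let $R$ run through the positive integers. □

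**Remark 2.** Suppose that $\kappa>1/2$. To use Theorem 1, draw one vector $c$ uniformly from a small ball of $V$ before the run. The cost per iteration is essentially unchanged, the limit solves (1) exactly, and the quadratic bound holds with probability one.

## 4. Illustrations

The illustrations are analytic. In the constructions, $\mathcal C=\mathbb H=V=\mathbb R^m$, and the parameters $u_0,\mu,\zeta_0,a,b$ are arbitrary. For a nonempty compact convex set $Q$, let $x_Q(c)$ be the fixed point of $P_Q\circ f_c$.

**Lemma 8.** *Let $Q_1\supset Q_2\supset\cdots$ be nonempty compact convex sets. Let $\eta_i>0$, and let $\mathbb P_i$ be compactly supported probability measures on $\mathbb R^m$. There are a gradient $F$ of a convex function, satisfying (b1)–(b3), and indices $n_1<n_2<\cdots$ such that*

$$\mathbb P_i\{c:\|u_{n_i}-x_{Q_i}(c)\|>\eta_i\}\le2^{-i}\qquad\text{for all } i.$$

*For this $F$, every $u_n$ depends continuously on $c$.*

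**Proof.** We take $F=\sum_i\alpha_i(I-P_{Q_i})$, with $\alpha_i>0$ and $\sum_i\alpha_i\le\mu/\zeta_0$. Its zero set is $\bigcap_iQ_i$, and the zero set of its $i$-th partial sum $F_i$ is $Q_i$. For all these operators, $\zeta_n=\zeta_0$ and $\mathbb H_n=\mathbb H$. Each iterate thus depends continuously on $c$ and on the operator, with respect to locally uniform convergence.

Suppose that $\alpha_1,\dots,\alpha_i$ have been chosen. By Remark 1, the iterates for $F_i$ converge to $x_{Q_i}(c)$ for every $c$. Choose $n_i>n_{i-1}$ so that the error exceeds $\eta_i/2$ with $\mathbb P_i$-probability at most $2^{-i}$. Then require $\sum_{j>i}\alpha_j$ to be so small that replacing $F_i$ by $F$ moves $u_{n_i}$ by at most $\eta_i/2$ on the support of $\mathbb P_i$. These requirements can be met inductively. □

Tikhonov paths in the plane can have infinite length; see the discussion of Torralba's example in [21]. The first example produces such oscillations for many shifts at once.

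**Example 1** (The exponent two is optimal)**.** *Let $m=2$ and $f=0$. There is a problem satisfying (b1)–(b3) such that, for almost every $c$ with $2\le\|c\|\le3$,*

$$\liminf_{\varepsilon\to0}\ \varepsilon^2\log^2(1/\varepsilon)\,N_\varepsilon(c)>0.$$

**Proof.** Let $Q$ be a regular $n$-gon centred at $0$, with circumradius at most one, and let $\|c\|\ge2$. Suppose that a vertex $v$ makes an angle at most $\pi/(2n)$ with $c$. Since $\|c-v\|\ge\|v\|$, the angle between $v$ and $c-v$ is at most $\pi/n$. Hence $x_Q(c)=P_Q(c)=v$.

Consider a group of four such polygons, rotated successively by $\pi/(2n)$, with circumradii at least $1/2$. The direction of $c$ lies between two adjacent vertex directions, which belong to different polygons. Two of the four projections of $c$ are therefore at distance at least $\frac12\sin\frac\pi{2n}\ge\frac1{2n}$.

For each $k\ge k_1$, list $\lfloor4^k/k^2\rfloor$ such groups with $n=2^k$. Start with circumradius one, and let each circumradius equal the preceding inradius. The polygons are nested. The product of the factors $\cos(\pi/n)$ exceeds $1/2$ if $k_1$ is large.

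Apply Lemma 8 with the uniform measure on the annulus and with tolerance $2^{-k-3}$ at stage $k$. By the Borel–Cantelli lemma, almost every $c$ satisfies $N_{2^{-k-2}}(c)\ge\lfloor4^k/k^2\rfloor$ for all large $k$. □

We next show how a finite configuration generates exceptional shifts.

**Lemma 9.** *Let $f$ be a $C^1$ contraction, $x_0\in\mathbb R^m$ and $M=I-f'(x_0)$, and let $e$ be a unit vector. Suppose that $\xi_1,\dots,\xi_N\in e^\perp$ are not all equal, that $\|\xi_i\|\le1$ and $\eta_i\in[-1,1]$, and that $\gamma,\delta\in(0,1]$ satisfy*

$$\eta_j-\eta_i+\langle M\xi_i,\xi_j-\xi_i\rangle\ge\gamma\big(\|\xi_j-\xi_i\|^2+\delta^2\big)\qquad(i<j). \tag{15}$$

*Put $\lambda=\gamma\delta/40$, and let $q>0$ satisfy $N\lambda^q>1$. Then there are an operator $F$ as in Lemma 8 and a nonempty open set $O$ such that*

$$\limsup_{\varepsilon\to0}\varepsilon^qN_\varepsilon(c)=\infty\quad\text{for all $c$ in a dense $G_\delta$ subset of } O. \tag{16}$$

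**Proof.** Put $c_0=x_0-f(x_0)-e$. For a shift $c$, write $B=I-f_c$ and $W(x,x')=\langle Bx,x'-x\rangle$. For $(x,c)$ near $(x_0,c_0)$, define the *children* of $x$ at scale $r$ by

$$x^i=x+r\,\Pi_x\xi_i+r^2\eta_i\,\frac{Bx}{\|Bx\|^2},\qquad1\le i\le N,$$

where $\Pi_x$ is the orthogonal projection onto $(Bx)^\perp$. Then $W(x,x^i)=r^2\eta_i$.

As $(x,c,r)\to(x_0,c_0,0)$, we have $(x^i-x)/r\to\xi_i$, and $r^{-2}W(x^i,x^j)$ tends to the left side of (15). Hence there are $r_0,d_0>0$ with the following property. If $\|x-x_0\|$, $\|c-c_0\|$ and $r$ are less than $r_0$, then $Bx\ne0$, $\|x^i-x\|\le2r$, two of the children are at distance at least $2d_0r$, and

$$W(x^i,x^j)\ge\tfrac\gamma2\big(\|x^j-x^i\|^2+\delta^2r^2\big)\qquad(i<j). \tag{17}$$

Start with $\|x-x_0\|<r_0/2$ and $r<r_0/8$. Give the children the scale $\lambda r$ and repeat the construction. Summing geometric series shows that every descendant $x'$ of a point $x$ of scale $r$ satisfies

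$$\|x'-x\|\le4r,\qquad|W(x,x')|\le\sum_{l\ge0}\big(r^2\lambda^{2l}+16r^2\lambda^l\big)\le34r^2.$$

In particular, the construction stays in the permitted neighbourhood.

Let $x'$ and $x''$ descend from, or equal, children $x^i$ and $x^j$ of a point of scale $r$, where $i<j$. Put $d=\|x^j-x^i\|$. Then

$$\begin{aligned}W(x',x'')={}&W(x^i,x^j)-W(x^i,x')+W(x^j,x'')\\&+\langle Bx'-Bx^i,x''-x'\rangle+\langle Bx^i-Bx^j,x''-x^j\rangle\\\ge{}&W(x^i,x^j)-16\lambda rd-132\lambda^2r^2.\end{aligned}$$

This is nonnegative by (17) and the choice of $\lambda$. So generation $l+1$, in lexicographic order, is a finite sequence $(p_i)$ with

$$W(p_i,p_j)\ge0\qquad(i<j). \tag{18}$$

It lies within $4r$ of the starting point and has at least $N^l$ fluctuations of size $2d_0r\lambda^l$.

We now place such sequences in nested convex sets. Let $\mathbb D_t$ be the closed ball with centre $x_0+e$ and radius $t$. Then $x_{\mathbb D_1}(c_0)=x_0$. By continuity, there are an open ball $O$ about $c_0$, of radius less than $r_0$, and radii $R_1>R_2>\dots>1$ such that

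$$\|x_{\mathbb D_t}(c)-x_0\|<r_0/2\qquad(c\in O,\ 1\le t\le R_1).$$

Choose a sequence $(c_k)_{k\ge1}$ in $O$ all of whose tails are dense in $O$.

At stage $k$, use the shift $c_k$ and start from $x=x_{\mathbb D_t}(c_k)$, where $t=(R_k+R_{k+1})/2$. Since $Bx\ne0$, this point lies on the boundary of $\mathbb D_t$, and $Bx$ is an inner normal there. Thus $x$ is interior to $\mathbb D_{R_k}$, and $W(x,\cdot)>0$ on $\mathbb D_{R_{k+1}}$. Choose $r$ so small that both properties hold for all points within $4r$ of $x$. Since $N\lambda^q>1$, we can choose $l$ such that

$$\varepsilon_k:=d_0r\lambda^l\le1/k,\qquad N^l\ge k\varepsilon_k^{-q}.$$

Let $Q_i$ be the convex hull of $\mathbb D_{R_{k+1}}$ and $\{p_j:j\ge i\}$. These sets are nested between $\mathbb D_{R_k}$ and $\mathbb D_{R_{k+1}}$. By (18), $x_{Q_i}(c_k)=p_i$.

Concatenate the stages. Apply Lemma 8, using at stage $k$ the point mass at $c_k$ and the tolerance $\varepsilon_k/4$. By continuity in $c$, the inequality $N_{\varepsilon_k}(c)\ge k\varepsilon_k^{-q}$ holds on an open neighbourhood $O_k\subset O$ of $c_k$. By Baire's theorem, $\bigcap_j\bigcup_{k\ge j}O_k$ is the required set. □

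Condition (15) is a cone condition in a Heisenberg-type group. The next construction uses an idea from that setting: fast loops can increase the vertical size of a curve. See Kozhevnikov [22] and Antonelli and Young [23].

**Example 2** (Any asymmetry produces exceptional shifts)**.** *Let $m\ge3$, and let $f$ be a $C^1$ contraction of $\mathbb R^m$ that is not a gradient. Then (16) holds for some $q>2$ and some problem satisfying (b1)–(b3).*

**Proof.** At some point $x_0$, the matrix $M=I-f'(x_0)$ has a nonzero skew part $M_a$. Choose a plane, identified isometrically with $\mathbb C$, on which

$$[\xi,\xi']:=\langle M_a\xi,\xi'\rangle=\tau\operatorname{Im}(\bar\xi\xi'),\qquad0<\tau\le2.$$

Since $m\ge3$, there is a unit vector $e$ orthogonal to this plane. Let $\alpha_k=4^{k^2}$. For $1\le k\le n$ and $t\in[0,1]$, put

$$\xi^k(t)=\varsigma\,\alpha_k^{-1/2}\exp(\mathrm i\alpha_kt),\qquad\xi=\sum_{k=1}^n\xi^k,\qquad\eta(t)=\frac t2-\frac12\langle M\xi(t),\xi(t)\rangle-\sum_{k<l}[\xi^k(t),\xi^l(t)].$$

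Let $d=t-s>0$, and let $\Delta$ denote increments from $s$ to $t$. Expanding gives

$$\begin{aligned}\mathcal W:={}&\Delta\eta+\langle M\xi(s),\Delta\xi\rangle\\={}&\frac d2-\frac12\langle M\Delta\xi,\Delta\xi\rangle+\tau\varsigma^2\sum_{k=1}^n\frac{\sin(\alpha_kd)}{\alpha_k}-\sum_{k<l}[\Delta\xi^k,\xi^l(s)+\xi^l(t)].\end{aligned}$$

The following bounds hold uniformly in $n$. First,

$$\|\Delta\xi\|\le\varsigma\sum_k\min\{\alpha_k^{1/2}d,\,2\alpha_k^{-1/2}\}\le6\varsigma\sqrt d.$$

Second, the last sum in $\mathcal W$ has modulus at most $4\varsigma^2d\sum_{k<l}2^{k^2-l^2}\le4\varsigma^2d$. Third, $\sum_{\alpha_kd>1}\alpha_k^{-1}\le2d$.

Fix $\varsigma=1/20$. Then $\|\xi\|\le1$, $|\eta|\le1$, $\|\Delta\xi\|^2\le d$, and

$$\mathcal W\ge\frac d4+\frac{\tau\varsigma^2d}{2}\,\#\{k\le n:\alpha_kd\le1\}.$$

Choose $n$ so large that $P=4\tau\varsigma^2n>320^2$. Sample $(\xi,\eta)$ at the points $i/N$, where $N\ge P\alpha_n$ is large enough that the samples of $\xi$ are not all equal. For two sample points, either $1/N\le d\le1/\alpha_n$ or $d>1/\alpha_n\ge P/N$. In both cases,

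$$\mathcal W\ge\tfrac18\big(\|\Delta\xi\|^2+P/N\big).$$

So (15) holds with $\gamma=1/8$ and $\delta^2=P/N$. Since $N\lambda^2=P/320^2>1$, Lemma 9 applies with some $q>2$. □

**Example 3** (Exceptional exponents grow with the dimension)**.** *There is an absolute constant $\epsilon_0>0$ such that, for every sufficiently large $m$, some linear contraction of $\mathbb R^m$ satisfies (16), on some problem, with $q=\epsilon_0m^{1/3}/\log m$.*

**Proof.** We use the standard dyadic factorization of a triangular matrix, followed by the dimension reduction familiar from approximate rank [24]. Let $N=2^n$. Assign orthonormal vectors $e_I$ to the dyadic intervals $I\subset\{1,\dots,N\}$ of length at least two. Let $p_i$ be $n^{-1/2}$ times the sum of the $e_I$ for which $i$ lies in the left half of $I$. Define $p_i'$ in the same way with right halves. Then $\|p_i\|^2+\|p_i'\|^2=1$, and $\langle p_i,p_j'\rangle$ equals $1/n$ if $i<j$ and $0$ otherwise.

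By Lemma 4, we may move these vectors to $\mathbb R^d$ with $d=O(n^3)$, changing their inner products by at most $1/(4n)$. We can take $n$ of order $m^{1/3}$ while keeping $2d<m$. On $\mathbb R^d\times\mathbb R^d\times\mathbb R^{m-2d}$, put

$$J(p,p',z)=(-p',p,0),\qquad\xi_i=\tfrac12(p_i,p_i',0).$$

Let $e$ be a unit vector of the last factor. We have $\|\xi_i\|\le1$, and $\langle J\xi_i,\xi_j\rangle\ge1/(8n)$ for $i<j$.

Take $\tau=1/(32n)$, $M=\tau^2I+\tau J$ and $f=I-M$. Then $\|f\|^2=(1-\tau^2)^2+\tau^2<1$. For $i<j$,

$$\langle M\xi_i,\xi_j-\xi_i\rangle\ge\frac\tau{8n}-2\tau^2=\frac1{512n^2}.$$

Thus (15) holds with $\eta_i=0$, $\delta=1$ and $\gamma=1/(2560n^2)$. Lemma 9 applies to every $q<n\log2/\log(102400n^2)$. □

The examples place no restriction on $\kappa$. In particular, they apply when $a$ is large enough for Theorem 1(i) to hold. We finish by deciding when its exceptional set is always empty.

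**Theorem 2.** *Let $\mathbb H=V=\mathbb R^m$, let $f$ be a $\rho$-contraction of class $C^1$, and let $a(1-\rho)>1/2$. The following are equivalent.*

*(i) For every problem satisfying (b1)–(b3), every starting point and every shift $c$, Algorithm 1 has $N_\varepsilon(c)=O(\varepsilon^{-2})$. The constant may depend on these data.*

*(ii) Either $m\le2$, or $f$ is a gradient.*

**Proof.** Example 2 shows that (i) implies (ii). If $f$ is a gradient, then so is $f_c$, and Theorem 1(ii) applies to $f_c$ with the subspace $\{0\}$. This includes the case $m=1$.

It remains to treat $m=2$. Fix $c$. If $Bu_c^*=0$, the viscosity path is constant, and Lemma 7 applies. Otherwise, choose orthonormal coordinates in which $u_c^*=0$ and $B(0)$ is a positive multiple of $(0,1)$. Write $B=(B_1,B_2)$. Constants in the rest of the proof may depend on $B$.

Near $0$, the function $-B_1/B_2$ is Lipschitz. For $x$ near $0$, let $\varphi_x$ solve

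$$\varphi_x'(t)=-(B_1/B_2)(t,\varphi_x(t)),\qquad\varphi_x(x_1)=x_2.$$

Put $\Gamma(t)=(t,\varphi_x(t))$ and $\Xi(x)=\varphi_x(0)$. The derivative $\Gamma'$ is Lipschitz, and $\langle B\Gamma(t),\Gamma'(t)\rangle=0$. Therefore

$$\langle Bx,\Gamma'(t)\rangle=-\frac{\langle B\Gamma(t)-Bx,\Gamma(t)-x\rangle}{t-x_1}+O(|t-x_1|^2).$$

Let $x'$ also be near $0$, and put $d=x_1'-x_1$ and $v=x_2'-\varphi_x(x_1')$. Integrate from $x_1$ to $x_1'$ and use strong monotonicity. In a sufficiently small neighbourhood of $0$, this gives

$$\langle Bx,x'-x\rangle\le B_2(x)\,v-\tfrac{1-\rho}4d^2.$$

Suppose that the left side is nonnegative. Then $v\ge0$, and both $\langle Bx,x'-x\rangle$ and $\|x'-x\|^2$ are at most $Kv$. Gronwall's inequality gives $\Xi(x')-\Xi(x)\ge v/2$, after shrinking the neighbourhood if necessary.

By Lemma 2, the viscosity path stays in this neighbourhood for $s\ge2^{j_1}$, for some integer $j_1\ge0$. By (4),

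$$\omega(s,t)\le K\big(\Xi(x(t))-\Xi(x(s))\big)\qquad(2^{j_1}\le s\le t).$$

Since $\Xi$ is bounded there, $M_\varepsilon\le j_1+K\varepsilon^{-2}$. Also, $M_\varepsilon=0$ for $\varepsilon>3D$. Lemma 7 with $q=2$ completes the proof. □
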